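# Runge-Kutta methods with convex control constraints and the order 3/2 on almost all uniform meshes

Claude

*Autonomous unpublished manuscript*

**Summary.** We determine the convergence rate of Runge-Kutta discretizations of smooth coercive control problems when the control set is an arbitrary closed convex set and the optimal control is only assumed Lipschitz continuous. The schemes have order at least two, positive weights, and abscissae in $[0,1]$. If a scheme has the same abscissae as its transformed adjoint, the error on the uniform mesh with $N$ steps is $o(N^{-1})$, and it is $o(N^{-3/2})$ for a set of $N$ of density one. Both exponents are sharp. For polyhedra, second-order cones, and sets given by smooth convex constraints with independent active gradients, the same schemes are second-order accurate. If the abscissae differ, the order can be one on every mesh, even for a sign constraint.

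*Mathematics Subject Classification:* 49M25, 65L06, 42A20

## 1. Introduction

We ask how accurate a Runge-Kutta discretization of a control-constrained problem is when nothing is assumed about the derivative of the optimal control. For a second-order scheme with positive weights and abscissae in $[0,1]$, Hager [9, Thm. 7.2] bounds the error in a smooth coercive problem by

$$ch\,\bigl(h+\tau(\dot u^*;h)+\hat\tau\bigr).$$

Here $h=1/N$ is the mesh width, $\tau$ is the averaged modulus of smoothness, and $\hat\tau$ is a second modulus, which can be omitted when the scheme and its transformed adjoint have the same abscissae. Neither modulus is controlled by the hypotheses of that theorem, so these hypotheses alone yield order one. Dontchev, Hager, and Veliov [5] prove order two for a special class of schemes, assuming that $\dot u^*$ has bounded variation.

We show that the two moduli behave differently. Whenever the abscissae differ, the term $\hat\tau$ reflects a real loss of accuracy, which can occur on every mesh. When they agree, a rough $\dot u^*$ can bring the order down toward one, but only on exceptional meshes. For every closed convex control set, almost all $N$ give order $3/2$. Moreover, a positive nonincreasing sequence $\gamma_N$ is eventually a lower bound for $N$ times the error in some problem if and only if $\sum\gamma_N^2<\infty$.

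Two further results concern common situations. For the control sets listed in the summary, $\dot u^*$ always has bounded variation, without strict complementarity or any condition on the number of junction points. And for schemes with equal abscissae and a third-order quadrature rule, the optimal cost converges with order $5/2$ for almost all $N$, and with order three when $\dot u^*$ has bounded variation.

We use the transformed adjoint system of [9]. The role of equal abscissae in unconstrained problems is studied by Flaig [6] and by Xie and Gang [17]. Two-sided error bounds in terms of accumulated residuals go back to Spijker [15]. The gain of half an order from a random number of quadrature points is an idea of Bakhvalov [1]; see also [11]. For Lipschitz differential equations, order $3/2$ is known for Runge-Kutta methods with random abscissae [2, 12]. Our schemes are deterministic, and we obtain estimates uniform in time from Carleson's theorem. Earlier regularity results related to ours are Brunovský's for linear-quadratic problems with polyhedral constraints [3] and Savaré's for the positive part of a function [13]. Planar convex sets with an irregular projection appear in [14].

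Section 2 states the results. Section 3 shows that, for equal abscissae, the error is equivalent to an oscillatory integral, and Sect. 4 estimates this integral. Section 5 gives the lower bounds, Sect. 6 treats regular control sets, and Sect. 7 treats the optimal cost.

## 2. The problem and its discretization

Let $U\subset\mathbf R^m$ be closed and convex. The control problem is

$$\text{minimize } C(x(1))\quad\text{subject to}\quad \dot x=f(x,u),\quad x(0)=x^0,\quad u(t)\in U. \tag{1}$$

We write $z=(x,\psi)$, where $\psi$ is a row vector, and $H(z,u)=\psi f(x,u)$. The letter $c$ denotes constants independent of the mesh. Every problem in this paper satisfies the two assumptions of [9] with $\kappa=2$.

**Smoothness.** *Problem (1) has a local solution $(x^*,u^*)\in W^{2,\infty}\times W^{1,\infty}$. The derivatives of $f$ through order two are Lipschitz continuous near the curve $(x^*,u^*)$, and those of $C$ are Lipschitz continuous near $x^*(1)$.*

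The costate satisfies $\dot\psi^*=-\nabla_xH(z^*,u^*)$ and $\psi^*(1)=\nabla C(x^*(1))$, and

$$\nabla_uH(z^*(t),u^*(t))\,(v-u^*(t))\ge0\qquad (v\in U,\ 0\le t\le1). \tag{2}$$

Let $A=\nabla_xf$ and $B=\nabla_uf$, evaluated along the solution.

**Coercivity.** *There is $\alpha>0$ such that*

$$\mathcal B(\xi,v):=\tfrac12\,\xi(1)^{\mathsf T}\nabla^2C(x^*(1))\,\xi(1)+\tfrac12\int_0^1\nabla^2_{(x,u)}H(z^*,u^*)[\xi,v]^2\,dt\ \ge\ \alpha\|v\|_{L^2}^2$$

*whenever $v\in L^2$, $v(t)\in U-U$, $\dot\xi=A\xi+Bv$, and $\xi(0)=0$.*

The set $U-U$ contains a neighborhood of $0$ in its span $Y$. By scaling and density, Coercivity therefore holds for all $v\in L^2$ with values in $Y$. Concentrating $v$ on short intervals gives $\nabla_{uu}H\ge2\alpha I$ on $Y$ along the solution. Hence

$$\bigl(\nabla_uH(z,u)-\nabla_uH(z,u')\bigr)(u-u')\ge\alpha|u-u'|^2 \tag{3}$$

for $z$ near $z^*(t)$ and $u,u'\in U$ near $u^*(t)$. By the chain rule,

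$$\ddot z^*=\Gamma\,\dot u^*+\Theta\quad\text{a.e.},\qquad\Gamma,\ \Theta\text{ Lipschitz continuous}. \tag{4}$$

Consider an $s$-stage scheme with coefficients $a_{ij}$ and $b_i$, and put $c_i=\sum_ja_{ij}$ and $d_j=\sum_ib_ia_{ij}$. As in [9, Thm. 7.2], we assume throughout that

$$b_i>0,\qquad0\le c_i\le1,\qquad\sum b_i=1,\qquad\sum b_ic_i=\tfrac12 .$$

Let $t_k=kh$ and $t_{ki}=t_k+c_ih$. The discrete problem is to minimize $J_h(u)=C(x_N)$ over the stage controls $u_{ki}\in U$, where $x_0=x^0$ and

$$x_{k+1}=x_k+h\sum_ib_if(y_{ki},u_{ki}),\qquad y_{ki}=x_k+h\sum_ja_{ij}f(y_{kj},u_{kj}). \tag{5}$$

With $\zeta_{ki}=(y_{ki},\chi_{ki})$ and $\bar a_{ij}=b_j-b_ja_{ji}/b_i$, the transformed adjoint system consists of $\psi_N=\nabla C(x_N)$ and

$$\psi_{k+1}=\psi_k-h\sum_ib_i\nabla_xH(\zeta_{ki},u_{ki}),\qquad\chi_{ki}=\psi_k-h\sum_j\bar a_{ij}\nabla_xH(\zeta_{kj},u_{kj}). \tag{6}$$

By [9, (27)],

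$$\nabla_{u_{ki}}J_h(u)=hb_i\,G_{ki}(u),\qquad G_{ki}(u):=\nabla_uH(\zeta_{ki},u_{ki}). \tag{7}$$

The adjoint abscissae are $\bar c_i=\sum_j\bar a_{ij}=1-d_i/b_i$. We set $\Lambda=\sum b_i|c_i-\bar c_i|$. Thus $\Lambda=0$ is equivalent to

$$d_i=b_i(1-c_i),\qquad1\le i\le s. \tag{D}$$

Heun's second-order scheme, the implicit midpoint rule, and the classical fourth-order scheme satisfy (D).

Proposition 3.1 will show that, for large $N$, the discrete problem has a unique minimizer $u^h$ in a fixed $L^\infty$ neighborhood of the sampled optimal control. Its error is

$$e_N=\max_{0\le k\le N}\ |x^h_k-x^*(t_k)|+|\psi^h_k-\psi^*(t_k)|.$$

Under (D), the stage controls have error at most $c(e_N+h^2)$, so the upper bounds below also apply to them. All statements concern sufficiently large $N$.

Let $I_l=\{N:2^l\le N<2^{l+1}\}$, and let $\bar e_l=2^{-l}\sum_{N\in I_l}e_N$ be the mean error over $I_l$. For a function $\varphi$ on $[0,1]$, extended by zero, define

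$$\omega_p(\varphi;h)=\sup_{|\theta|\le h}\|\varphi(\cdot+\theta)-\varphi\|_{L^p(\mathbf R)},\qquad p=1,2.$$

For bounded measurable $\varphi$, both moduli tend to zero with $h$.

**Theorem 2.1.** *If (D) holds, then for every closed convex $U$:*

(a) $e_N\le ch\,(h+\omega_1(\dot u^*;h))=o(h)$.

(b) *For all large $L$,*

$$\sum_{l\ge L}\bigl(2^{3l/2}\,\bar e_l\bigr)^2\le c\,\bigl(2^{-L}+\omega_2(\dot u^*;2^{-L})^2\bigr).$$

*In particular, $N^{3/2}e_N\to0$ along a set of integers of density one.*

(c) *For $1<q<3/2$, at most $cM^{2(q-1)}\log^2M$ integers $N\le M$ satisfy $e_N>N^{-q}$.*

Since $\omega_2^2\le c\,\omega_1\le c(h+\tau)$, part (b) bounds the mean error by $ch^{3/2}(h+\tau)^{1/2}$ with $h=2^{-l}$. This is the geometric mean of $h^2$ and the bound in [9].

**Theorem 2.2.** *Fix a scheme satisfying (D) and a positive nonincreasing sequence $\gamma_N$.*

(a) *Some problem has $e_N\ge\gamma_N/N$ for infinitely many $N$ if and only if $\gamma_N\to0$.*

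(b) *Some problem has $e_N\ge\gamma_N/N$ for all large $N$ if and only if $\sum\gamma_N^2<\infty$.*

(c) *For $1<q<3/2$, there is a problem in which, for all large $M$, at least $cM^{2(q-1)}/\log^4M$ integers $N\le M$ satisfy $e_N>N^{-q}$, with $c>0$.*

*In each case the problem can be taken linear-quadratic, with $U\subset\mathbf R^2$ compact.*

For example, the error can eventually stay above $N^{-3/2}(\log N)^{-1}$, but it cannot eventually stay above $N^{-3/2}(\log N)^{-1/2}$.

**Theorem 2.3.** *Without (D), one still has $e_N\le ch$. There is a linear-quadratic problem with $U=[0,\infty)$ and $u^*\equiv0$ in which $e_N\ge\Lambda h/2$ for every scheme and every $N$.*

In that problem $\tau=0$. Hence (D) is necessary as well as sufficient for omitting $\hat\tau$ from [9, Thm. 7.2].

We call $U$ *regular* if it is a finite product of sets of the following kinds:

- a polyhedron;
- a second-order cone $\{(u_0,\bar u):|\bar u|\le u_0\}$;
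- a set $\{u:g_j(u)\le0,\ 1\le j\le p\}$, where the $g_j$ are convex with locally Lipschitz second derivatives, and the active gradients are linearly independent at each point of the set.

**Theorem 2.4.** *If $U$ is regular, then $\dot u^*$ agrees almost everywhere with a function of bounded variation. If (D) also holds, then $e_N\le ch^2$.*

**Theorem 2.5.** *Suppose that (D) holds and $\sum b_ic_i^2=\frac13$, and let $\Delta_N=|C(x_N^h)-C(x^*(1))|$. For every closed convex $U$, we have $\Delta_N=o(h^2)$, and $N^{5/2}\Delta_N\to0$ along a set of density one. If $\dot u^*$ has bounded variation, in particular if $U$ is regular, then $\Delta_N\le ch^3$.*

The third-order conditions of [9, Table 1] imply the two hypotheses on the scheme in Theorem 2.5, since [9, (53)] gives $\sum b_i(c_i-\bar c_i)^2=0$.

## 3. Error estimate

Let $K$ be the Peano kernel of the quadrature rule,

$$K(\theta)=\theta-\sum_{c_i\le\theta}b_i\qquad(0\le\theta<1),$$

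extended with period one. For Lipschitz $g$,

$$\sum b_i\,g(c_i)-\int_0^1g\,d\theta=\int_0^1K\dot g\,d\theta .$$

The kernel has bounded variation and mean zero, and it is nonzero almost everywhere. Define

$$m_N(K,\varphi)=\max_{0\le t\le1}\Bigl|\int_0^tK(N\theta)\,\varphi(\theta)\,d\theta\Bigr|,\qquad\delta=h\,m_N(K,\ddot z^*)+h^2+\Lambda h .$$

Let $\hat u_{ki}=u^*(t_{ki})$, and let $\mathcal K$ be the set of arrays with $u_{ki}\in U$ and $|u_{ki}-\hat u_{ki}|\le\beta$ for all $k,i$.

**Proposition 3.1.** *There is $\beta>0$ such that, for large $N$, the function $J_h$ has a unique minimizer $u^h$ on $\mathcal K$. It is a strict local minimizer of the discrete problem, and*

$$e_N+\max_{k,i}|u^h_{ki}-\hat u_{ki}|\le c\,\delta. \tag{8}$$

*If (D) holds, then also*

$$h\,m_N(K,\ddot z^*)+\max_{k,i}|u^h_{ki}-\hat u_{ki}|\le c\,(e_N+h^2). \tag{9}$$

*Proof.* Split $[t_k,t_{k+1}]$ into consecutive intervals of lengths $hb_1,\dots,hb_s$, and identify an array with the step function whose value on the $i$-th interval is $u_{ki}$. By (7), $G(u)$ is then the $L^2$ gradient of $J_h$.

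For small $\beta$ and $h$, the implicit function theorem and the discrete Gronwall inequality give two facts. For $u\in\mathcal K$, the system (5)–(6) has a locally unique solution, with $z_k$ and $\zeta_{ki}$ within $c(\beta+h)$ of $z^*(t_k)$. And these variables depend Lipschitz continuously on $u$, from $L^1$ to $L^\infty$, uniformly in $h$.

*Consistency.* The quadrature residual on step $k$ is

$$\rho_k:=h\sum_ib_i\dot z^*(t_{ki})-\bigl(z^*(t_{k+1})-z^*(t_k)\bigr)=h\int_{t_k}^{t_{k+1}}K(Nt)\,\ddot z^*(t)\,dt. \tag{10}$$

With $E_k=\sum_{l<k}\rho_l$, we have

$$\max_k|E_k|\le h\,m_N(K,\ddot z^*)\le\max_k|E_k|+ch^2. \tag{11}$$

Insert into (5)–(6) the controls $\hat u$, the stage values $z^*(t_{ki})$, and the shifted grid values $z^*(t_k)+E_k$. The step equations and the initial condition hold exactly, and the terminal condition has defect $O(\delta)$. Since $\dot z^*$ is Lipschitz,

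$$x^*(t_{ki})-x^*(t_k)-h\sum_ja_{ij}\dot x^*(t_{kj})=O(h^2),$$

$$\psi^*(t_{ki})-\psi^*(t_k)-h\sum_j\bar a_{ij}\dot\psi^*(t_{kj})=O(h^2+\Lambda h). \tag{12}$$

So the stage equations also have defect $O(\delta)$. A stage defect enters the step equations with a factor $h$. Gronwall's inequality, applied forward to (5) and backward to (6), shows that the variables generated by $\hat u$ satisfy

$$|\hat z_k-z^*(t_k)|+|\hat\zeta_{ki}-z^*(t_{ki})|+|G_{ki}(\hat u)-G^*_{ki}|\le c\,\delta, \tag{13}$$

where $G^*_{ki}=\nabla_uH(z^*(t_{ki}),\hat u_{ki})$.

*Convexity.* In the Lagrangian of the discrete problem, the coefficient of $f(y_{ki},u_{ki})$ is $hb_i\chi_{ki}$ [9, (18)]. The only other nonlinear term is $C(x_N)$. Thus, for $u\in\mathcal K$,

$$J_h''(u)[v]^2=\xi_N^{\mathsf T}\nabla^2C(x_N)\,\xi_N+h\sum_{k,i}b_i\,\nabla^2_{(x,u)}H(\zeta_{ki},u_{ki})[\eta_{ki},v_{ki}]^2,$$

where $\xi_k$ and $\eta_{ki}$ solve the linearization of (5) in the direction $v$.

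Let $\xi(t)$ solve $\dot\xi=A\xi+Bv$ with $\xi(0)=0$. The coefficients of the two linear systems differ by $O(\beta+h)$, and $\int_{t_k}^{t_{k+1}}|v|\le h^{1/2}\|v\|_{L^2}$. Gronwall's inequality therefore gives

$$|\xi_{k+1}-\xi(t)|+|\eta_{ki}-\xi(t)|\le c(\beta+h^{1/2})\|v\|_{L^2}\qquad(t_k\le t\le t_{k+1}).$$

For $v$ with values in $Y$, and for small $\beta$ and $h$, it follows that

$$J_h''(u)[v]^2\ge2\mathcal B(\xi,v)-c(\beta+h^{1/2})\|v\|_{L^2}^2\ge\alpha\|v\|^2_{L^2}. \tag{14}$$

Hence $J_h$ has a unique minimizer $u^h$ on the compact convex set $\mathcal K$.

*Upper bound.* Since $\mathcal K$ is a product, $G_{ki}(u^h)(\hat u_{ki}-u^h_{ki})\ge0$ for each $k,i$. Combining this with (2) gives

$$\bigl(G_{ki}(u^h)-G^*_{ki}\bigr)(u^h_{ki}-\hat u_{ki})\le0. \tag{15}$$

By (14), (15), and (13),

$$\alpha\|u^h-\hat u\|_{L^2}^2\le\langle G(u^h)-G(\hat u),u^h-\hat u\rangle\le\langle G^*-G(\hat u),u^h-\hat u\rangle\le c\,\delta\,\|u^h-\hat u\|_{L^2}.$$

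Thus $\|u^h-\hat u\|_{L^2}\le c\delta$. By Lipschitz dependence and (13), both $e_N$ and

$$\epsilon:=\max_{k,i}|\zeta^h_{ki}-z^*(t_{ki})|$$

are at most $c\delta$. From (3) and (15),

$$|u^h_{ki}-\hat u_{ki}|\le c\,\epsilon. \tag{16}$$

This proves (8). Since $\delta=O(h)$, the constraint involving $\beta$ is inactive for small $h$, so $u^h$ is a strict local minimizer.

*Lower bound.* Suppose that $\Lambda=0$. By (16), the values of $(f,-\nabla_xH)$ at the discrete stages differ from $\dot z^*(t_{ki})$ by at most $c\epsilon$. The stage equations and (12) give $\epsilon\le e_N+ch\epsilon+ch^2$, so $\epsilon\le c(e_N+h^2)$. Summing the step equations gives

$$E_k=\bigl(z_k^h-z^*(t_k)\bigr)-\bigl(z_0^h-z^*(0)\bigr)+O(\epsilon).$$

Now (11) and (16) yield (9). □

## 4. Averaging over the meshes

We use the Carleson–Hunt theorem on the line [4, 10], [7, Chap. 6]: for $g\in L^2(\mathbf R)$, the function

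$$\nu\mapsto\sup_{t_1<t_2}\Bigl|\int_{t_1}^{t_2}\hat g(\theta)\,e^{2\pi\mathrm i\nu\theta}\,d\theta\Bigr|$$

has $L^2(\mathbf R)$ norm at most $c\|g\|_{L^2}$.

**Lemma 4.1.** *Let $K$ be any real function of period one with mean zero and bounded variation on $[0,1]$. Let $\varphi\in L^\infty(0,1)$ and $m_N=m_N(K,\varphi)$. Then, for $N\ge1$, $L\ge0$, and $M\ge2$,*

$$m_N\le c\,(h+\omega_1(\varphi;h)), \tag{17}$$

$$\sum_{l\ge L}2^{-l}\Bigl(\sum_{N\in I_l}m_N\Bigr)^2\le c\,\bigl(2^{-L}+\omega_2(\varphi;2^{-L})^2\bigr), \tag{18}$$

$$\sum_{N\le M}m_N^2\le c\log^2M. \tag{19}$$

*Proof.* We may take $\varphi$ real and scalar. The average $\varphi_h=h^{-1}\int_0^h\varphi(\cdot+\theta)\,d\theta$ satisfies

$$\|\varphi-\varphi_h\|_{L^p}\le\omega_p(\varphi;h),\qquad h\|\dot\varphi_h\|_{L^p}\le\omega_p(\varphi;h),\qquad\|\varphi_h\|_{L^\infty}\le\|\varphi\|_{L^\infty}.$$

The function $K(N\theta)$ has a primitive of size $O(h)$. Splitting $\varphi=(\varphi-\varphi_h)+\varphi_h$ and integrating the second part by parts gives (17).

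For real $\nu$, define

$$\mu_\varphi(\nu)=\max_{0\le t\le1}\Bigl|\int_0^te^{2\pi\mathrm i\nu\theta}\varphi(\theta)\,d\theta\Bigr|.$$

Integration by parts gives $\mu_\varphi(n)\le(1+2\pi)\mu_\varphi(\nu)$ for $n\le\nu\le n+1$. The Carleson–Hunt theorem therefore implies

$$\sum_{n\ge1}\mu_\varphi(n)^2\le c\|\varphi\|_{L^2}^2. \tag{20}$$

Another integration by parts gives $\mu_{\varphi_h}(n)\le cn^{-1}(\|\varphi\|_{L^\infty}+\mu_{\dot\varphi_h}(n))$. Take $h=2^{-L}$ and apply (20) to $\varphi-\varphi_h$ and to $\dot\varphi_h$. With $\mu=\mu_\varphi$, we obtain

$$\sum_{n\ge2^L}\mu(n)^2\le c\,\bigl(2^{-L}+\omega_2(\varphi;2^{-L})^2\bigr). \tag{21}$$

The Fourier coefficients of $K$ satisfy $\hat K_0=0$ and $|\hat K_j|\le c/|j|$. Expanding $K$ in $L^2$ gives

$$m_N\le c\sum_{j\ge1}\frac{\mu(jN)}{j}. \tag{22}$$

Let $D_r(n)$ be the number of divisors of $n$ that lie in $I_r$. Grouping the terms of (22) according to $j\in I_r$, we have

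$$\sum_{N\in I_l}m_N\le c\sum_{r\ge0}2^{-r}\sum_{2^{l+r}\le n<2^{l+r+2}}\mu(n)\,D_r(n).$$

For any $X\ge1$,

$$\sum_{n\le X}D_r(n)^2\le X\sum_{j,j'\in I_r}\frac{\gcd(j,j')}{jj'}\le X\,4^{-r}\sum_{d<2^{r+1}}d\,\Bigl(\frac{2^{r+1}}d\Bigr)^2\le4X(r+1).$$

The Cauchy–Schwarz inequality, with $X=2^{l+r+2}$, now gives

$$2^{-l/2}\sum_{N\in I_l}m_N\le c\sum_{r\ge0}2^{-r/2}(r+1)^{1/2}\Bigl(\sum_{2^{l+r}\le n<2^{l+r+2}}\mu(n)^2\Bigr)^{1/2}.$$

Take the $\ell^2$ norm over $l\ge L$. For fixed $r$, each $n$ occurs for at most two values of $l$. Minkowski's inequality and (21) prove (18).

Finally, split (22) at $j=M$. The terms with $j\le M$ form a sequence in $N$ of $\ell^2$ norm at most $c(1+\log M)\|\mu\|_{\ell^2}$. For each $N$, the remaining terms sum to at most $cM^{-1/2}\|\mu\|_{\ell^2}$. This proves (19). □

*Proof of Theorem 2.1.* By (8) and (D), $e_N\le ch\,(m_N(K,\ddot z^*)+h)$. By (4),

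$$\omega_p(\ddot z^*;h)\le c\,\bigl(h^{1/p}+\omega_p(\dot u^*;h)\bigr).$$

Thus (17) gives (a), and (18) gives the inequality in (b).

In particular, the mean $\epsilon_l$ of $N^{3/2}e_N$ over $I_l$ tends to zero. The proportion of $N\in I_l$ with $N^{3/2}e_N>\epsilon_l^{1/2}$ is at most $\epsilon_l^{1/2}$. The other integers form the required set of density one.

By (19), $\sum_{N\le M}(Ne_N)^2\le c\log^2M$. Each integer counted in (c) contributes at least $M^{2(1-q)}$ to this sum, which proves (c). □

## 5. Illustrations and lower bounds

We begin with schemes that violate (D).

*Proof of Theorem 2.3.* The upper bound follows from (8). For the lower bound, minimize $x_3(1)$ subject to $u\ge0$, $x(0)=0$, and

$$\dot x_1=1,\qquad\dot x_2=u,\qquad\dot x_3=\tfrac12u^2+x_2+(x_1-1)u .$$

Since $x_2+(t-1)u$ is the derivative of $(t-1)x_2$, the cost equals $\frac12\int u^2$. Hence $u^*=0$ and $x_2^*=0$. The first component of every linearized state vanishes, so $\mathcal B=\frac12\|v\|_{L^2}^2$ and Coercivity holds.

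For any discrete control, (5) and (6) give

$$(y_{ki})_1=t_k+c_ih,\qquad(\chi_{ki})_2=1-t_k-\bar c_ih,\qquad(\chi_{ki})_3=1.$$

Thus $G_{ki}(u)=u_{ki}+h(c_i-\bar c_i)$. The discrete cost is a strictly convex quadratic, with constrained minimizer $u^h_{ki}=h\max\{0,\bar c_i-c_i\}$. Because $\sum b_i\bar c_i=\sum b_ic_i$,

$$(x_N^h)_2=h\sum b_i\max\{0,\bar c_i-c_i\}=\Lambda h/2.\qquad\square$$

For instance, scheme (b) of [9, Sect. 6] has order three for differential equations and order two for unconstrained control problems. In this example, where the constraint is active with zero multiplier, its error in $x_2(1)$ is exactly $h/6$.

For schemes satisfying (D), we keep the dynamics and the cost fixed and vary only the control set. The problem is to minimize $x_3(1)$ subject to $u\in U\subset\mathbf R^2$, $x(0)=0$, and

$$\dot x_1=1,\qquad\dot x_2=u_1,\qquad\dot x_3=\tfrac12\bigl((u_1-x_1)^2+u_2^2\bigr). \tag{23}$$

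**Lemma 5.1.** *For every measurable $\varphi:[0,1]\to[-1,1]$, there is a compact convex $U$ such that (23) satisfies Smoothness and Coercivity and $\ddot x_2^*=(1+\varphi)/4$.*

*Proof.* Define

$$u_1^*(t)=\frac14\int_0^t(1+\varphi)\,d\theta,\qquad u_2^*(t)=\Bigl(1+2\int_0^t(\theta-u_1^*)\,\dot u_1^*\,d\theta\Bigr)^{1/2},$$

and let $U$ be the convex hull of the curve $u^*$. Put $\sigma=(t-u_1^*)/u_2^*$. We have $0\le\dot u_1^*\le\frac12$, $u_2^*\ge1$, and $0\le\sigma\le1$. Moreover,

$$\dot u_2^*=\sigma\dot u_1^*,\qquad u_2^*\,\dot\sigma=1-(1+\sigma^2)\,\dot u_1^*\ge0 .$$

So $\sigma$ is nondecreasing, and for all $t,t'\in[0,1]$,

$$\bigl(u^*(t)-(t,0)\bigr)\cdot\bigl(u^*(t')-u^*(t)\bigr)=u_2^*(t)\int_t^{t'}\bigl(\sigma(\theta)-\sigma(t)\bigr)\,\dot u_1^*(\theta)\,d\theta\ge0.$$

Hence $u^*(t)$ is the projection of $(t,0)$ onto $U$, and it minimizes the integrand of the cost at each $t$. This control is Lipschitz, and again $\mathcal B=\frac12\|v\|_{L^2}^2$. □

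Next we choose $\varphi$ so that it resonates with prescribed blocks of meshes.

**Lemma 5.2.** *Fix a scheme satisfying (D). Let $M_l\to\infty$ be positive integers, and let $W_l\ge0$ and $\lambda_l>0$ satisfy*

$$\sum_l\bigl(W_l\lambda_l^2+\lambda_l\bigr)<\infty.$$

*Then there are a problem (23) and constants $c',c''>0$ such that, for all large $l$,*

$$Ne_N\ge c'\lambda_l-c''/N\qquad(M_l\le N\le M_l+W_l).$$

*Proof.* Choose $j\ge1$ with $\hat K_j\ne0$. For each $l\ge l_0$ and each $p=1,\dots,\lceil W_l\lambda_l\rceil+1$, reserve an interval of length $\lambda_l$. If $l_0$ is large, these intervals fit disjointly into $[0,1]$. On the interval indexed by $(l,p)$, set

$$\varphi(t)=\cos\bigl(2\pi j(M_l+p/\lambda_l)\,t\bigr),$$

and set $\varphi=0$ elsewhere.

Given $N$ in the $l$-th block, take $p=\lceil(N-M_l)\lambda_l\rceil+1$. Then $\nu=M_l+p/\lambda_l-N$ lies in $[1/\lambda_l,\,2/\lambda_l]$. Write $K(\theta)e^{2\pi\mathrm ij\theta}=\hat K_{-j}+\tilde K(\theta)$, where $\tilde K$ is periodic with mean zero. On the interval $(l,p)$,

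$$K(Nt)\,\varphi(t)=\operatorname{Re}\bigl(\hat K_{-j}\,e^{2\pi\mathrm ij\nu t}\bigr)+\operatorname{Re}\bigl(\tilde K(Nt)\,e^{2\pi\mathrm ij\nu t}\bigr).$$

The first term is a sinusoid of period $1/(j\nu)\le\lambda_l$, so the interval contains two consecutive zeros of it. Its integral between them has absolute value

$$\frac{|\hat K_j|}{\pi j\nu}\ge\frac{|\hat K_j|\,\lambda_l}{2\pi j}.$$

Between the same zeros, the exponential has total variation $\pi$, and $\tilde K(Nt)$ has a primitive of size $O(1/N)$. The integral of the second term is therefore $O(1/N)$. It follows that

$$2\,m_N(K,\varphi)\ge\frac{|\hat K_j|\,\lambda_l}{2\pi j}-\frac cN .$$

For the problem given by Lemma 5.1, $m_N(K,\ddot z^*)\ge\frac14m_N(K,\varphi)-c/N$. Now apply (9). □

*Proof of Theorem 2.2.* (a) Necessity follows from Theorem 2.1(a). If $\gamma_N\to0$, take $W_l=0$, and let $M_l$ grow so fast that $\lambda_l:=(\gamma_{M_l}+1/M_l)^{1/2}\le2^{-l}$. Lemma 5.2 gives $M_l\,e_{M_l}\ge\gamma_{M_l}$ for large $l$.

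(b) By monotonicity, $\sum\gamma_N^2<\infty$ is equivalent to $\sum2^l\gamma_{2^l}^2<\infty$. If $Ne_N\ge\gamma_N$ for all large $N$, then $\bar e_l\ge2^{-l-1}\gamma_{2^{l+1}}$, and Theorem 2.1(b) shows that the series converges.

Conversely, if the series converges, choose $\lambda_l$ such that

$$\lambda_l/(\gamma_{2^l}+2^{-l})\to\infty,\qquad\sum2^l\lambda_l^2<\infty.$$

Then $\sum\lambda_l<\infty$ by the Cauchy–Schwarz inequality. Apply Lemma 5.2 with $M_l=W_l=2^l$.

(c) Apply Lemma 5.2 with

$$M_l=2^l,\qquad\lambda_l=l\,2^{-l(q-1)},\qquad W_l=l^{-4}\,2^{2l(q-1)}.$$

For large $l$, every $N$ in the $l$-th block satisfies $e_N>N^{-q}$. If $M\in I_{l+1}$, this block supplies at least $W_l$ integers below $M$. □

*Remark 5.3.* The exceptional meshes depend on the problem, and they can include all large powers of two. The choice $M_l=2^l$, $W_l=0$, $\lambda_l=l^{-2}$ gives $e_N\ge c/(N\log^2N)$ for $N=2^l$. A convergence test based on halving the mesh would then indicate order one, although almost all meshes give order $3/2$.

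## 6. Regular control sets

A map on an open subset of $\mathbf R^d$ is *locally d.c.* if each component is locally a difference of two convex functions. We need four known facts; see [8] and [16, Lem. 4.8, Thm. 5.2].

1. Maps with a locally Lipschitz derivative are locally d.c.
2. Compositions of locally d.c. maps are locally d.c.
3. A continuous map that agrees at each point with one of finitely many given locally d.c. maps is locally d.c.
4. The inverse of a bi-Lipschitz, locally d.c. bijection between open subsets of $\mathbf R^d$ is locally d.c.

**Lemma 6.1.** *The Euclidean projection $P$ onto a regular set is locally d.c.*

*Proof.* It suffices to treat one factor. The projection onto a polyhedron is continuous and piecewise affine, so fact 3 applies.

For the cone, $P(q_0,\bar q)$ equals $0$, or $(q_0,\bar q)$, or

$$\tfrac12\bigl(q_0+|\bar q|,\ \bar q+q_0\,\bar q/|\bar q|\bigr),$$

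the last case occurring when $|q_0|<|\bar q|$. The function $\phi(t,r)=\max_{|\theta|\le2}(2\theta t-\theta^2r)$ is finite and convex on $\mathbf R^2$, and it equals $t^2/r$ when $r>0$ and $|t|\le2r$. In the last case, therefore,

$$q_0\,\bar q_j/|\bar q|=\tfrac14\bigl(\phi(q_0+\bar q_j,|\bar q|)-\phi(q_0-\bar q_j,|\bar q|)\bigr).$$

Facts 2 and 3 apply.

For the third kind of set, fix $q^0$. By linear independence, the multiplier $\lambda(q)$ of the projection problem is unique and continuous. For $q$ near $q^0$, the active set $I$ at $P(q)$ is contained in the active set at $P(q^0)$, and it contains the support of $\lambda(q^0)$. The pair $(P(q),\lambda(q))$ solves

$$u-q+\sum_{j\in I}\lambda_j\nabla g_j(u)^{\mathsf T}=0,\qquad g_j(u)=0\quad(j\in I).$$

For each such $I$, the Jacobian with respect to $(u,\lambda_I)$ is nonsingular at the solution for $q^0$, by convexity and linear independence. The implicit function theorem gives a locally unique solution with Lipschitz derivative. Facts 1 and 3 complete the proof. □

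*Proof of Theorem 2.4.* Extend $z^*$ affinely beyond $[0,1]$, so that $\dot z^*$ remains Lipschitz. Define

$$q^*=u^*-\nabla_uH(z^*,u^*)^{\mathsf T},\qquad F(t,q)=\bigl(t,\ \nabla_uH(z^*(t),P(q))^{\mathsf T}+q-P(q)\bigr).$$

By (2), $u^*=P(q^*)$, and hence $F(t,q^*(t))=(t,0)$. Fix $t_0\in[0,1]$. Near $(t_0,q^*(t_0))$, the map $F$ is Lipschitz and locally d.c.

For fixed $t$ and two nearby values of $q$, let $\delta q$, $\delta u$, and $\delta F$ be the differences in $q$, in $P(q)$, and in the second component of $F$. A projection onto a convex set satisfies $(\delta q-\delta u)\cdot\delta u\ge0$. By (3), it follows that $\alpha|\delta u|^2\le\delta F\cdot\delta u$. Therefore

$$|\delta q|\le|\delta F|+c|\delta u|\le c|\delta F|.$$

Since $F$ is Lipschitz in $t$ and its first component is $t$, it is bi-Lipschitz on a neighborhood of $(t_0,q^*(t_0))$. The image of this neighborhood is open by invariance of domain, so $F^{-1}$ is locally d.c.

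For $t\in[0,1]$ near $t_0$, we have $(t,q^*(t))=F^{-1}(t,0)$. Thus $u^*=P(q^*)$ agrees there with a locally d.c. function on an open interval containing $t_0$. The derivative of such a function is locally a difference of monotone functions. By compactness, $\dot u^*$ has bounded variation on $[0,1]$. Hence $\omega_1(\dot u^*;h)\le ch$, and Theorem 2.1(a) gives $e_N\le ch^2$. □

## 7. The optimal cost

The cost gains an order because the Hamiltonian is constant along the solution, even where $\dot u^*$ is irregular.

*Proof of Theorem 2.5.* We use the notation of Sect. 3, with $\Lambda=0$, so that $h^2\le\delta\le ch$. By convexity of $J_h$, (2), (8), and (13),

$$0\le J_h(\hat u)-J_h(u^h)\le\langle G(\hat u)-G^*,\hat u-u^h\rangle\le c\,\delta^2 .$$

It remains to estimate $J_h(\hat u)-C(x^*(1))$. Put $\epsilon_k=\hat x_k-x^*(t_k)$ and $\eta_{ki}=\hat y_{ki}-x^*(t_{ki})$. Both are $O(\delta)$ by (13), and

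$$J_h(\hat u)-C(x^*(1))=\psi^*(1)\,\epsilon_N+O(\delta^2).$$

Let $\rho_k^x$ be the state component of (10), and set

$$\sigma_{ki}=x^*(t_k)+h\sum_ja_{ij}\dot x^*(t_{kj})-x^*(t_{ki}).$$

From (5),

$$\epsilon_{k+1}=\epsilon_k+hA(t_k)\sum_ib_i\eta_{ki}+\rho_k^x+O(h^2\delta),\qquad\eta_{ki}=\epsilon_k+\sigma_{ki}+O(h\delta).$$

Since $\dot\psi^*=-\psi^*A$, this implies

$$\psi^*(t_{k+1})\,\epsilon_{k+1}-\psi^*(t_k)\,\epsilon_k=\psi^*(t_{k+1})\,\rho_k^x-h\,\dot\psi^*(t_k)\sum_ib_i\sigma_{ki}+O(h^2\delta). \tag{24}$$

Introduce three kernels on $[0,1)$, extended periodically:

$$K_1(\theta)=\sum_{c_i>\theta}\bigl(d_i-b_i(c_i-\theta)\bigr),\qquad K_2(\theta)=(1-\theta)K(\theta),\qquad K_3(\theta)=\int_0^\theta K .$$

All three have bounded variation and mean zero. Indeed, the mean of $K_1$ is $\sum d_ic_i-\frac12\sum b_ic_i^2=\frac16-\frac16$. The means of $K_2$ and $K_3$ both equal the quadrature error for the quadratic $\theta-\theta^2/2$, which vanishes.

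Taylor's formula and (10) give

$$\sum_ib_i\sigma_{ki}=h\int_{t_k}^{t_{k+1}}K_1(Nt)\,\ddot x^*\,dt,$$

$$\psi^*(t_{k+1})\,\rho_k^x=h\int_{t_k}^{t_{k+1}}K(Nt)\,\psi^*\ddot x^*\,dt+h^2\int_{t_k}^{t_{k+1}}K_2(Nt)\,\dot\psi^*\ddot x^*\,dt+O(h^4).$$

By (2), $\nabla_uH\,\dot u^*=0$ at every interior point where $u^*$ is differentiable. Hence $H=\psi^*\dot x^*$ is constant, and $\psi^*\ddot x^*=-\dot\psi^*\dot x^*$ almost everywhere. The right side is Lipschitz, so the term containing $K$ can be integrated by parts. There are no boundary terms, because $K_3(0)=K_3(1)=0$. Summing (24) over $k$, we obtain

$$\psi^*(1)\,\epsilon_N=h^2\int_0^1\Bigl[(K_2-K_1)(Nt)\,\varphi_1+K_3(Nt)\,\varphi_2\Bigr]dt+O(h\delta),$$

where $\varphi_1=\dot\psi^*\ddot x^*$ and $\varphi_2=\frac d{dt}(\dot\psi^*\dot x^*)$ lie in $L^\infty$. Consequently,

$$\Delta_N\le ch^2\bigl(h+m_N(K,\ddot z^*)+m_N(K_2-K_1,\varphi_1)+m_N(K_3,\varphi_2)\bigr).$$

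Lemma 4.1 applies to each of the last three terms. By (17), their sum is $o(1)$. By (18) and the argument used for Theorem 2.1(b), it is $o(N^{-1/2})$ along a set of density one. If $\dot u^*$ has bounded variation, then so do $\ddot z^*$, $\varphi_1$, and $\varphi_2$, by (4). In that case (17) shows that the sum is $O(h)$. □
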